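# A subquadratic algorithm and lower bounds for a continuous bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the continuous bilevel knapsack problem with interdiction constraints, in the unit-cost arithmetic model. For an arbitrary linear objective of the leader and optimistic tie-breaking, we lower the $O(n^2)$ running time of Carvalho, Lodi and Marcotte to $n^{4/3}\log^{O(1)}n$. In the zero-sum case, the same time suffices to find the optimal value for all follower capacities at once. For that task, a smaller exponent would also give one for Hopcroft's problem on integer data. Zero-sum instances with $\kappa$ distinct profit-weight ratios, $2\le\kappa\le n^{1/3}$, are solved in $O(n\log\kappa)$ time. For algebraic computation trees we prove a matching lower bound, which becomes $\Omega(n\log n)$ when $\kappa$ is unrestricted.

**Keywords:** Bilevel programming, Continuous knapsack problem, Range searching, Lower bounds.

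## 1 Model

Carvalho, Lodi and Marcotte [4] studied the continuous relaxation of the knapsack interdiction problem analyzed by Caprara et al. [3]. With an arbitrary linear objective for the leader, the problem reads

$$(GBK)\qquad \min_{x\in[0,1]^n,\;y}\ \sum_{i=1}^n (c^x_ix_i+c^y_iy_i)\tag{1a}$$

$$\text{subject to}\qquad \sum_{i=1}^n v_ix_i\le C_u,\tag{1b}$$

$$y\in\arg\max\Big\{\sum_{i=1}^n p_iy_i:\ \sum_{i=1}^n w_iy_i\le C_l,\ \ 0\le y_i\le 1-x_i\ \text{ for all } i\Big\}.\tag{1c}$$

Here $p_i,w_i,v_i>0$ and $C_u,C_l\ge0$. The leader removes a fraction $x_i$ of item $i$, and the follower packs what remains. The formulation is optimistic: the follower's ties are broken in favor of the leader. The *zero-sum* case $c^x=0$, $c^y=p$ is denoted by $CBK$. We write $\kappa$ for the number of distinct ratios $p_i/w_i$.

Both problems are solved in $O(n^2)$ time in [4], with one linear program for each possible critical item. Weninger [14] derives that algorithm for $CBK$ in Lagrangian form. Fischer and Woeginger [9] report an $O(n\log n)$ algorithm for $CBK$. We know their paper only through its stated result, and none of our proofs depends on it. We know of no subquadratic bound for $GBK$, and of no superlinear lower bound for either problem.

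Our algorithms are deterministic and need no general position assumption. Arithmetic operations and comparisons have unit cost, and $\tilde O$ hides powers of $\log n$. We prove the following.

- $GBK$ can be solved in $\tilde O(n^{4/3})$ time (Theorem 2).
- The optimal value of $CBK$, as a function of $C_l$, can be computed in $\tilde O(n^{4/3})$ time. This exponent is optimal unless Hopcroft's problem on integer data has a smaller one (Theorems 3 and 5).
- $CBK$ can be solved in $O(n\log\kappa)$ time when $2\le\kappa\le n^{1/3}$, which is $o(n\log n)$ for $\kappa=n^{o(1)}$. Algebraic computation trees need $\Omega(n\log\kappa)$ steps, even on presorted items (Theorems 3 and 4).
- With fixed numbers $k$ of follower constraints and $m$ of leader constraints, $GBK$ can be solved in $\tilde O(n^{k+m/(k+m+1)})$ time (Theorem 6).

For $CBK$ with a single capacity and unrestricted $\kappa$, we do not improve on the bound of [9]. Theorem 4 shows that no algorithm in the algebraic computation tree model can.

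## 2 A subquadratic algorithm

As in [4], we enumerate the follower's critical ratio. The saving comes from solving all the resulting linear programs on one shared data structure.

Let $\Lambda=\{0\}\cup\{p_i/w_i:1\le i\le n\}$, and write $a^+=\max(a,0)$. For $\lambda\in\Lambda$, let $P_\lambda$ be the set of all $(x,y,z_u,z_l)$ such that

- $x_i,y_i\ge0$ and $x_i+y_i\le1$ for all $i$;
- $y_i=1-x_i$ if $p_i>\lambda w_i$, and $y_i=0$ if $p_i<\lambda w_i$;
- $0\le z_u\le C_u$ and $0\le z_l\le C_l$, with $z_l=C_l$ if $\lambda>0$.

This set is a product of triangles, segments and points. Consider

$$(LP_\lambda)\qquad val(\lambda)=\min\{c^x\cdot x+c^y\cdot y:\ (x,y,z_u,z_l)\in P_\lambda,\ v\cdot x=z_u,\ w\cdot y=z_l\}.$$

We dualize the two equations with multipliers $q=(\mu,\nu)\in\mathbb R^2$ and set

$$g_\lambda(q)=\max_{P_\lambda}\ \big[-c^x\cdot x-c^y\cdot y+\mu(z_u-v\cdot x)+\nu(z_l-w\cdot y)\big].\tag{2}$$

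Since $P_\lambda$ is a nonempty polytope, linear programming duality gives $val(\lambda)=-\inf g_\lambda$. Both sides equal $+\infty$ when $LP_\lambda$ is infeasible.

Define the affine functions $f_i(q)=-c_i^x-\mu v_i$ and $e_i(q)=-c_i^y-\nu w_i$, which do not depend on $\lambda$. Maximizing over each factor of $P_\lambda$ gives

$$g_\lambda=\sum_{p_i>\lambda w_i}\big[e_i+(f_i-e_i)^+\big]+\sum_{p_i<\lambda w_i}f_i^++\sum_{p_i=\lambda w_i}\max(e_i,f_i,0)+\max_{z_u,z_l}(\mu z_u+\nu z_l).\tag{3}$$

```
Algorithm GBK
1: sort the items by p_i/w_i and build a balanced binary tree over them
2: at each node, preprocess the families {f_i - e_i} and {f_i}   // Lemma 2
3: for each λ in Λ do
4:    val(λ) := - inf g_λ                                        // Lemma 1
5: end for
6: return an optimal (x,y) of LP_λ, for a λ that minimizes val(λ)
```

Figure 1: The algorithm for $GBK$.

**Theorem 1** *Algorithm GBK returns an optimal solution of $GBK$.*

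*Proof.* For fixed $x$, the dual of the follower's problem is

$$\min_{\lambda\ge0}\ \lambda C_l+\sum_{i=1}^n(1-x_i)(p_i-\lambda w_i)^+.\tag{4}$$

Its objective is nonnegative and piecewise linear with breakpoints in $\Lambda$, so it has a minimizer in $\Lambda$. A feasible $y$ is therefore optimal if and only if it satisfies complementary slackness with some $\lambda\in\Lambda$. Feasibility, complementary slackness and (1b) are exactly the constraints of $LP_\lambda$. Hence $(x,y)$ is feasible for $GBK$ if and only if it is feasible for some $LP_\lambda$. □

The analysis of the running time uses three published results, all in a fixed dimension $d$. A *cell* is a closed convex polyhedron given by $O(1)$ inequalities. An affine function, or its zero hyperplane, *crosses* a cell if the function takes both positive and negative values on it. With this notion of crossing, the usual symbolic perturbation extends (B) and (C) to degenerate inputs, repetitions included.

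**(A)** (Megiddo [12].) The signs of $N$ affine functions at an unknown point $q\in\mathbb R^d$ can be found in $O(N)$ time by asking for the position of $q$ relative to $O(\log 2N)$ adaptively chosen hyperplanes. A linear program with $d$ variables and $N$ constraints can be solved in $O(N)$ time.

**(B)** (Matoušek [10].) Fix $d\ge2$ and $\delta>0$, and let $s$ be an integer with $\max(2,N^\delta)\le s<N$. In $O(N\log(2N/s))$ time, $N$ points of $\mathbb R^d$ can be split into classes with sizes in $[s,2s)$, each enclosed in a bounded cell, so that every hyperplane crosses $O((N/s)^{1-1/d})$ of the cells.

**(C)** (Chazelle [6].) For some constant $\rho>1$, given $N$ nonconstant affine functions on $\mathbb R^d$, one can build in $O(N^d\log 2N)$ time a tree of cells with root $\mathbb R^d$, bounded degree and depth $\lceil\log_\rho N\rceil$. Each inner cell is the union of its children. Level $j$ has $O(\rho^{jd})$ cells, each stored with the list of the at most $N/\rho^j$ functions that cross it.

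In (C), the *block* of a non-root cell consists of the functions that cross its parent but not the cell itself. The blocks along a root-to-leaf path are disjoint. Together they contain all the functions except at most one, which crosses the leaf.

A *sign procedure* for $g:\mathbb R^d\to\mathbb R$ is a deterministic algorithm that accesses an unknown point $q$ only in *rounds*. In each round it submits a list of affine functions and learns their signs at $q$. It then outputs an affine function $A$ with $A\le g$ everywhere and $A(q)=g(q)$. Its time includes writing the lists. Running the procedures of several functions side by side gives a procedure for their sum.

The next two lemmas put known techniques in the form we need. The first is multidimensional parametric search [7, 13], which was combined with range searching in [11] and applied to Lagrangian duals in [8]. The second is the trade-off between preprocessing and query time for halfspace range searching, see [10].

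**Lemma 1** *Suppose that $g$ has a sign procedure with at most $D\ge1$ rounds and time $B$, and put $K=D\log 2B$. For any affine subspace $\pi\subseteq\mathbb R^d$, one can compute in $O(BK^{d+1})$ time the value $\inf_\pi g$, possibly $-\infty$, and a nonempty set $\mathcal A$ of $O(K^d)$ outputs of the procedure such that*

$$\inf_{q\in\pi}\max_{A\in\mathcal A}A(q)=\inf_{q\in\pi}g(q).\tag{5}$$

*Proof.* Every output is a minorant of $g$, so only "$\ge$" is at issue in (5). Once (5) holds, the value is obtained from a linear program in fixed dimension. We use induction on $j=\dim\pi$. For $j=0$, run the procedure at the only point of $\pi$.

For $j\ge1$, start with $\mathcal A=\emptyset$ and $\gamma=+\infty$, and let

$$U=\{q\in\pi:\ A(q)<\gamma\text{ for all }A\in\mathcal A\}.$$

Simulate the procedure for an unknown point of $U$, resolving each round by (A) inside $\pi$. This raises $O(K)$ questions in all, each about a hyperplane $\sigma$ of $\pi$.

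To answer a question, solve the problem on $\sigma$ recursively, add the resulting set to $\mathcal A$, and replace $\gamma$ by $\min(\gamma,\inf_\sigma g)$. By (5) for $\sigma$, the convex set $U$ now misses $\sigma$. If $U$ is empty, stop. Otherwise $U$ lies strictly on one side of $\sigma$, and we report that side. Testing emptiness and finding a point of $U$ take $O(|\mathcal A|)$ time by (A).

The set $U$ only shrinks, so all answers given so far are true for every point of the current $U$. If the simulation reaches its end, its output therefore agrees with $g$ on all of $U$. We add this output to $\mathcal A$ without updating $U$.

In either case, $\max_{A\in\mathcal A}A(q)=g(q)$ for $q\in U$. For $q\in\pi\setminus U$ we have $\max_{A\in\mathcal A}A(q)\ge\gamma\ge\inf_\pi g$. This proves (5).

By induction, $|\mathcal A|=O(K^j)$. The running time satisfies $T_0=O(B)$ and $T_j\le O(B)+O(K)(T_{j-1}+K^j)$, so $T_j=O(BK^{j+1})$. □

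**Lemma 2** *Let $d\ge2$ and $b\ge1$, and let $H$ be a family of $N\le n$ affine functions on $\mathbb R^d$. After $\tilde O(Nb^{d-1})$ preprocessing, $\sum_{h\in H}h^+$ has a sign procedure with $\tilde O(1)$ rounds and time $\tilde O(1+(N/b)^{1-1/d})$.*

*Proof.* It suffices to output the sum of a subfamily that contains every $h$ with $h(q)>0$ and no $h$ with $h(q)<0$. Constant functions are dealt with in advance. Split the others into $2d$ groups according to the index and sign of their first nonzero linear coefficient, and treat each group separately.

Divide $h$ by the absolute value of that coefficient. The other $d$ coefficients, constant term included, form a point of $\mathbb R^d$. Conversely, each $u\in\mathbb R^d$ defines such a normalized function $h_u$. The number $h_u(q)$ is affine in $q$ for fixed $u$, and affine and nonconstant in $u$ for fixed $q$. Thus the signs of $h_u(q)$ at the vertices $u$ of a bounded cell tell whether the hyperplane $\{u:h_u(q)=0\}$ crosses the cell. If it does not, they certify that the functions represented in the cell are all nonnegative at $q$, or all nonpositive.

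*Preprocessing.* Build a tree on the points. A node with $t$ points and $\tau=t/b>81$ is split by (B) with $s=\lceil\sqrt{tb}\,\rceil$. It has at most $\sqrt\tau$ children, whose own parameters $\tau'$ satisfy

$$1\le\tau'\le3\sqrt\tau\le\tau^{3/4}.$$

The depth is therefore $O(\log\log n)$. Each node stores the sum of its original functions. At a leaf, which has $t\le81b$ functions, build the tree (C) for these functions and store the sum of every block. The total cost is $\tilde O(N+\sum_{\text{leaves}}t^d)=\tilde O(Nb^{d-1})$.

*The procedure.* Descend one level per round, examining all children of the current nodes. Continue into the crossed children. For each other child, add its stored sum or nothing, as the signs dictate. In all leaves reached, simultaneously follow a path of cells containing $q$ in the tree (C). Each function of a block is nonnegative throughout its cell or nonpositive throughout it, so for each block we precompute, and now add, the sum of its nonnegative functions. The one possible remaining function is tested directly. This takes $O(\log n)$ rounds and $O(\log n)$ time per leaf.

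Put $\xi=1-1/d\ge1/2$. A node with parameter $\tau$ examines at most $\sqrt\tau\le\tau^\xi$ children and continues into $O(\tau^{\xi/2})$ of them. Since $\tau^{\xi/2}(3\sqrt\tau)^\xi\le3\tau^\xi$, induction on the height $a$ of the node shows that $2^{O(a)}\tau^\xi$ nodes are examined below it. With $a=O(\log\log n)$, the time bound follows. □

**Theorem 2** *Problem $GBK$ can be solved in $\tilde O(n^{4/3})$ time.*

*Proof.* At Step 2, apply Lemma 2 with $d=2$ and $b=n^{1/3}$ to the two families of each node, and store the sum of the node's functions $e_i$. Each item belongs to $O(\log n)$ nodes, so this costs $\tilde O(nb)=\tilde O(n^{4/3})$.

Fix $\lambda\in\Lambda$, and let $n_\lambda$ be the number of items of ratio $\lambda$. The first two sums in (3) range over a prefix and a suffix of the sorted list, so they split into $O(\log n)$ nodes. Each of the other $n_\lambda+1$ terms is a maximum of $O(1)$ affine functions and is resolved by pairwise comparisons. Hence $g_\lambda$ has a sign procedure with $\tilde O(1)$ rounds and time

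$$\tilde O\big(\sqrt{n/b}+n_\lambda\big)=\tilde O(n^{1/3}+n_\lambda).$$

Lemma 1 gives $val(\lambda)$ within the same bound. Since $|\Lambda|\le n+1$ and $\sum_\lambda n_\lambda=n$, Steps 3–5 take $\tilde O(n^{4/3})$ time.

For Step 6, apply Lemma 1 once more to the best $\lambda$, now with the one-round, $O(n)$-time procedure that resolves every term of (3) directly. Each output is the bracket in (2) at a vertex of $P_\lambda$, and we record that vertex.

By (5) and duality, a convex combination of at most $d+1$ of these $\tilde O(1)$ outputs is the constant function $\inf g_\lambda$. We find it by enumeration. At the same combination of the recorded vertices, the coefficients of $\mu$ and $\nu$ in (2) vanish and the cost is $-\inf g_\lambda$. This point solves $LP_\lambda$, and finding it takes $\tilde O(n)$ time. □

## 3 The zero-sum case

Let $\varphi(C_l)$ be the optimal value of $CBK$. Substituting (4) and exchanging the two minimizations gives, as in [4, 14],

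$$\varphi(C_l)=\min_{\lambda\ge0}\,[\lambda C_l+R(\lambda)],\qquad R(\lambda)=\min_{x\in[0,1]^n,\ v\cdot x\le C_u}\ \sum_{i=1}^n(1-x_i)(p_i-\lambda w_i)^+.\tag{6}$$

The first minimum is attained in $\Lambda$. The second is a continuous knapsack problem, in which the leader removes items greedily by their *yield* $(p_i-\lambda w_i)^+/v_i$. Its dual gives

$$R(\lambda)=G(\lambda,0)-\min_{\mu\ge0}\,[\mu C_u+G(\lambda,\mu)],\qquad G(\lambda,\mu)=\sum_{i=1}^n(p_i-\lambda w_i-\mu v_i)^+.\tag{7}$$

**Theorem 3** *The whole function $\varphi$, and an optimal solution of $CBK$ for one given $C_l$, can be computed*

*(a) in $\tilde O(n^{4/3})$ time;*

*(b) in $O(n\log\kappa)$ time, if $2\le\kappa\le n^{1/3}$.*

*Proof.* A balanced search tree gives $\Lambda$ in sorted order in $O(n\log2\kappa)$ time. It suffices to compute $R$ on $\Lambda$. Indeed, $\varphi$ is then the lower envelope of $\kappa+1$ known lines. For the best $\lambda$, two continuous knapsack problems give $x$ and $y$ in $O(n)$ time [1].

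(a) Apply Lemma 2 to $G$ with $b=n^{1/3}$. Since $G$ is nonincreasing in $\mu$, the minimum in (7) equals the infimum of $\mu^+C_u+G(\lambda,\mu)$ over all real $\mu$. Lemma 1, applied to the line on which $\lambda$ is fixed, finds it in $\tilde O(n^{1/3})$ time. One more run of the sign procedure gives $G(\lambda,0)$.

(b) Apply (B) once to the points $(w_i/v_i,p_i/v_i)$ with $s=\lceil n/\kappa^2\rceil\ge n^{1/3}$, and store the sum of $(p_i,w_i,v_i)$ over each class. This takes $O(n\log\kappa)$ time.

The sign of $p_i-\lambda w_i-\mu v_i$ is given by the position of point $i$ relative to the line with slope $\lambda$ and intercept $\mu$. That line crosses $O(\kappa)$ of the $O(\kappa^2)$ cells, and their classes hold $O(n/\kappa)$ items in total. So the value and a subgradient of $G$ at any point cost $O(\kappa^2+n/\kappa)=O(n/\kappa)$ time.

Fix $\lambda\in\Lambda$, and sort the $O(\kappa^2)$ positive intercepts at which the line meets a vertex of a cell. They cut $[0,\infty)$ into intervals. Binary search with $O(\log\kappa)$ subgradients finds an interval that contains a minimizer in (7).

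The same cells are crossed throughout the interior of this interval. On the interval, the objective is thus an affine function plus $O(n/\kappa)$ terms $(p_i-\lambda w_i-\mu v_i)^+$, and weighted median selection minimizes it in $O(n/\kappa)$ time. Each of the $\kappa+1$ values of $\lambda$ therefore costs $O((n/\kappa)\log\kappa)$. □

**Example 1** *Take the data $p=(10,8,6)$, $v=(3,1,1)$, $w=(4,4,4)$ and $C_u=2$ from [4]. At $\lambda=\frac52,2,\frac32,0$, the function $R$ takes the values $0,\frac23,\frac83,10$. Hence*

$$\varphi(C_l)=\min\{\tfrac52C_l,\ 2C_l+\tfrac23,\ \tfrac32C_l+\tfrac83,\ 10\},$$

*with breakpoints $\frac43$, $4$ and $\frac{44}9$. In particular, $\varphi(3)=\frac{20}3$.*

We now give lower bounds for both parts of Theorem 3. The first rests on Ben-Or's theorem [2]: an algebraic computation tree that decides membership in a subset of $\mathbb R^N$ with $Q$ connected components has depth $\Omega(\log Q)-O(N)$.

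**Theorem 4** *Let $r$ exceed a suitable absolute constant, and let $N$ be a positive multiple of $r$. Consider the instances of $CBK$ with $n=N+r+1$ items, sorted by ratio, and $\kappa=r+2$ distinct ratios. An algebraic computation tree that finds their optimal value has depth $\Omega(n\log\kappa)$. For $r=N$, this is $\Omega(n\log n)$.*

*Proof.* Given $u\in[1,r]^N$, put $a_i=r+1-u_i$, $S=\sum_ia_i$ and $M=r+2$. Take $C_u=S$, $C_l=S+N$ and the following items, listed by nonincreasing ratio.

| item | $p$ | $w$ | $v$ | $p-\lambda w$ |
|---|---|---|---|---|
| anchor | $SM$ | $S$ | $S$ | $S(M-\lambda)$ |
| main, $i=1,\dots,N$ | $(r+1)(a_i+1)$ | $a_i+1$ | $a_i$ | $a_i(M-\lambda)+u_i-\lambda$ |
| probe, $j=r,\dots,1$ | $jN/r$ | $N/r$ | $N/r$ | $(N/r)(j-\lambda)$ |

Table 1: The instance associated with $u$.

First let $0\le\lambda\le r$. The items whose yield exceeds that of the anchor are the main items with $u_i>\lambda$. The leader removes them, at a cost of at most $S$, and spends the rest of the budget on the anchor. This removes $S(M-\lambda)+\sum_i(u_i-\lambda)^+$ from the sum in (6). It follows that

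$$\lambda C_l+R(\lambda)=SM+\sum_{i=1}^Nu_i+\Delta(\lambda),\qquad \Delta(\lambda)=\frac Nr\sum_{j=1}^r(j-\lambda)^+-\sum_{i=1}^N(u_i-\lambda)^+.$$

Next let $\lambda\ge r$. The probes contribute nothing, so we may restrict the leader to vectors $x$ that spend exactly $S$ on the other items. Those items have total $v$-weight $2S$, so their remaining $w$-weight is at most $S+N=C_l$. For each such $x$, the objective of (4) is therefore nondecreasing on $[r,\infty)$. Hence

$$\varphi(C_l)=SM+\sum_iu_i+\min_{[0,r]}\Delta.$$

With $O(N)$ further operations, a tree for $CBK$ thus decides membership in

$$W=\Big\{u\in[1,r]^N:\ \Delta\ge0\text{ on }[0,r],\quad \sum_iu_i^2=\frac Nr\sum_jj^2\Big\}.$$

The last equation says that $\int_0^r\Delta=0$. So $u\in W$ if and only if $\Delta$ vanishes on $[0,r]$. Comparing changes of slope, this happens exactly when each of $1,\dots,r$ occurs $N/r$ times in $u$.

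Thus $W$ is a finite set with at least $(r!)^{N/r}\ge(r/e)^N$ points. Ben-Or's theorem gives depth $\Omega(N\log r)-O(N)$, and $n\le3N$. □

*Hopcroft's problem* asks whether any of $n$ given points of the plane lies on any of $n$ given lines. It can be solved in $O(n^{4/3})$ time, and the exponent $4/3$ is conjectured to be optimal, see [5].

**Theorem 5** *Suppose that, for instances of $CBK$ with $4n$ items, $\varphi$ can be evaluated at $n$ given capacities in total time $T(n)$. Then Hopcroft's problem with integer data can be solved in time $3T(n)+O(n\log n)$.*

*Proof.* Let the lines be $\alpha_is+\beta_it+\gamma_i=0$, and let the distinct points be $(s_j,t_j)$. Replace the coordinate $s$ by $s+Lt+L'$, for sufficiently large integers $L$ and $L'$, and sort. We may then assume that $1\le s_1<\dots<s_n$ are integers and that every $\beta_i$ is a nonzero integer.

Write line $i$ as $t=\ell_i(s)$, and put

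$$\eta=1/\max_i|\beta_i|,\qquad \Psi(s,t)=\sum_i(\ell_i(s)-t)^+.$$

Each number $|\ell_i(s_j)-t_j|$ is either $0$ or at least $\eta$. Therefore

$$\Psi(s_j,t_j-\eta)-2\Psi(s_j,t_j)+\Psi(s_j,t_j+\eta)=\sum_i\big(\eta-|\ell_i(s_j)-t_j|\big)^+$$

is positive exactly when point $j$ lies on a line. It remains to show that, for arbitrary rationals $t_1,\dots,t_n$, all values $\Psi(s_j,t_j)$ can be computed in time $T(n)+O(n)$.

*Auxiliary lines.* Put $\Gamma=1+2\max_j|t_j|$ and, for $1\le i\le n$,

$$\ell'_i(s)=t_i+\Gamma(s_i-s),\qquad \ell''_i(s)=\Gamma(s-s_i-\tfrac12).$$

The line $\ell'_j$ passes through $(s_j,t_j)$. The lines $\ell'_i$ with $i>j$ and $\ell''_i$ with $i<j$ pass strictly above this point, and there are $n-1$ of them. All other auxiliary lines pass strictly below it.

Let $H$ be the family of all $3n$ lines. Give weight $v_h=1$ to each original line and $v_h=n$ to each auxiliary line, and set $C_u=n^2$.

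*The items.* Choose an affine function $z$ such that, for every $h\in H$, the function $h+z$ has negative slope and is at least $1$ on $[0,s_n]$. For each $h$, create a main item through the identity

$$p_h-\lambda w_h=v_h\big(h(\lambda)+z(\lambda)\big).$$

Then $p_h,w_h>0$. Put $\omega=\sum_hw_h$, and add $n$ probes $(p,w,v)=(\omega s_i,\omega,\omega s_n)$.

On $[0,s_n]$, the probes have yield at most $1$. The main items have yield at least $1$ and can absorb the whole budget. Beyond $s_n$, the probes have yield $0$. So the leader can always ignore the probes, and

$$R(\lambda)=\omega\sum_i(s_i-\lambda)^++R_0(\lambda),$$

where $R_0$ is defined as in (6) from the main items alone. All slopes of $R_0$ lie in $[-\omega,0]$.

For the capacity $C_j=(n-j+1)\omega$, the function $\lambda C_j+R(\lambda)$ is therefore nonincreasing before $s_j$ and nondecreasing after it. Hence

$$\varphi(C_j)=s_jC_j+\omega\sum_{i>j}(s_i-s_j)+R_0(s_j).\tag{8}$$

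*Recovering $\Psi$.* The lines strictly above $(s_j,t_j)$ have total weight between $n^2-n$ and $n^2$. At $\lambda=s_j$, the greedy leader removes their items and spends the rest of the budget on the item of $\ell'_j$. Thus

$$R_0(s_j)=\sum_{h\in H}(p_h-s_jw_h)-n^2\big(t_j+z(s_j)\big)-\sum_{h\in H}v_h\big(h(s_j)-t_j\big)^+.\tag{9}$$

The last sum equals

$$\Psi(s_j,t_j)+n\sum_{i>j}\big(\ell'_i(s_j)-t_j\big)+n\sum_{i<j}\big(\ell''_i(s_j)-t_j\big).$$

Once prefix sums of the $s_i$ and $t_i$ are available, (8) and (9) give $\Psi(s_j,t_j)$ from $\varphi(C_j)$ in constant time. □

Theorem 5 concerns many capacities. For $GBK$ with a single capacity, a gap remains between the lower bound $\Omega(n\log n)$ and the upper bound $\tilde O(n^{4/3})$.

## 4 Generalization

We finally allow $m\ge1$ budgets for the leader and $k\ge1$ capacities for the follower. Constraints (1b) and (1c) become vector inequalities, with $v_i,C_u\in\mathbb R^m_{\ge0}$, $w_i,C_l\in\mathbb R^k_{\ge0}$ and $w_i\ne0$. There are now $O(n^k)$ candidate multipliers, so solving one linear program for each, in the manner of [4], takes time of order $n^{k+1}$.

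**Theorem 6** *For fixed $k$ and $m$, this extension of $GBK$ can be solved in $\tilde O(n^E)$ time, where $E=k+\frac{m}{k+m+1}$. In particular, with one follower constraint, the time is subquadratic for every fixed number of leader constraints.*

*Proof.* As in [14], let $\Lambda$ be the set of points of $\mathbb R^k_{\ge0}$ that are the unique solution of some $k$ of the equations $p_i=\lambda\cdot w_i$ and $\lambda_j=0$. It has $O(n^k)$ points and can be listed without repetition in $\tilde O(n^k)$ time. The objective of (4) is nonnegative and affine on each of the pointed polyhedra into which these hyperplanes cut the orthant. It therefore has a minimizer in $\Lambda$.

Define $P_\lambda$ as before, fixing the $j$th coordinate of $z_l$ at its capacity whenever $\lambda_j>0$. Theorem 1, formulas (2) and (3), and the treatment of Step 6 carry over, with $q\in\mathbb R^d$ and $d=k+m$.

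Let $n_\lambda$ count the items with $p_i=\lambda\cdot w_i$. Since $w_i\ne0$, a point of $\Lambda$ that satisfies the equation of item $i$ is determined by that equation and $k-1$ others. Hence $\sum_\lambda n_\lambda=O(n^k)$.

Replace the binary tree of Step 1 by the tree (C) of the functions $p_i-\lambda\cdot w_i$ on $\mathbb R^k$. A function in the block of a cell does not cross the cell. Its sign is therefore constant on the relative interior of each of the $O(1)$ faces of the cell, the cell itself included. For each cell and face, classify the items of the block by that sign, and store

- the list of the items with sign zero;
- the sum of $e_i$ over the positive items;
- the structure of Lemma 2 for the functions $f_i-e_i$ of the positive items and $f_i$ of the negative items.

A block at level $j$ has at most $t_j=n/\rho^{j-1}$ items, where $1\le t_j\le n$. For it we choose $b=t_j^{\beta}$ with $\beta=(kd-1)/(d^2-1)$. This exponent satisfies

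$$1+\beta(d-1)=E,\qquad (1-\beta)(1-1/d)=E-k.$$

By the first identity, preprocessing level $j$ costs

$$\tilde O(\rho^{jk}t_j^E)=\tilde O(n^kt_j^{E-k})=\tilde O(n^E),$$

and there are $O(\log n)$ levels.

Given $\lambda\in\Lambda$, follow a root-to-leaf path of cells that contain it. In each cell, select the face that has $\lambda$ in its relative interior. The stored data cover all items but at most one. That item and the items with sign zero are treated directly. By the second identity, $g_\lambda$ has a sign procedure with $\tilde O(1)$ rounds and time $\tilde O(n^{E-k}+n_\lambda)$. Applying Lemma 1 and summing over $\Lambda$ gives $\tilde O(n^E)$. □

## References

[1] E. Balas, E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research* **28**: 1130–1154, 1980.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. *Proc. 15th ACM Symposium on Theory of Computing*: 80–86, 1983.

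[3] A. Caprara, M. Carvalho, A. Lodi, G.J. Woeginger. Bilevel knapsack with interdiction constraints. *INFORMS Journal on Computing* **28**: 319–333, 2016.

[4] M. Carvalho, A. Lodi, P. Marcotte. A polynomial algorithm for a continuous bilevel knapsack problem. Report DS4DM-2017-006, 2017; *Operations Research Letters* **46**: 185–188, 2018.

[5] T.M. Chan, D.W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *Proc. 33rd ACM-SIAM Symposium on Discrete Algorithms*: 190–210, 2022.

[6] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry* **9**: 145–158, 1993.

[7] E. Cohen, N. Megiddo. Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*, World Scientific, 74–87, 1993.

[8] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. arXiv:2002.07745, 2020.

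[9] D. Fischer, G.J. Woeginger. A faster algorithm for the continuous bilevel knapsack problem. *Operations Research Letters* **48**: 784–786, 2020.

[10] J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry* **8**: 315–334, 1992.

[11] J. Matoušek. Linear optimization queries. *Journal of Algorithms* **14**: 432–448, 1993.

[12] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM* **31**: 114–127, 1984.

[13] C.H. Norton, S.A. Plotkin, É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms* **13**: 79–98, 1992.

[14] N. Weninger. A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877, 2026.
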